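# Harmony from hostility and an $N^{-1/3}$ polarization threshold in bounded structural balance dynamics at low tie density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unbounded structural balance dynamics, a signed network with two identity groups ends in harmony, in factions sorted by identity, or in factions of mixed identity, and the boundary between the last two regimes is the community detectability transition. We prove that this picture changes when ties saturate, however large the fixed bound on their strength. We treat the bounded equations of Kułakowski, Gawroński and Gronek, started from a signed stochastic block model with $N\to\infty$ nodes, two equal groups and a fixed common tie density $d$. For $d\le 1/3$ and mostly hostile ties, every tie ends up positive throughout the detectability window. The switch from complete harmony to complete polarization occurs at a community contrast of order $N^{-1/3}$, rather than $N^{-1/2}$, with a constant given by a Bessel zero. For $d\le1/4$ we find the outcome for all fixed affinities with nonzero mean outgroup tie. The mixed regime disappears. In its place, hostile outgroup ties lead to harmony and friendly outgroup ties lead to polarization by identity. The cause is a drift, produced by saturation and proportional to the skewness of the ties, that acts before the noise eigenvalues can grow.

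## I. Introduction

Structural balance theory holds that triads with an odd number of negative ties are unstable. A complete network without such triads is either a single harmonious faction or two hostile ones [1]. Kułakowski, Gawroński and Gronek (KGG) turned this principle into differential equations with ties confined to a range $(-R,R)$ [2,3]. Their simulations reached balance in a time of order $N^{-1/2}$, and they suggested that a large bound $R$ does not affect the approach to balance. Marvel et al. [4] solved the unbounded version, $d\mathbf Y/dt=\mathbf Y^2$, in which the leading eigenvector of the initial network determines the factions.

Morrison and Gabbay [5] connected that solution with community detectability [6]. For a signed block model with mean tie $\mu$, community contrast $\nu$ and tie variance $\sigma^2$, they found three regimes. If $\mu$ or $\nu$ exceeds $\sigma/\sqrt N$, the larger of the two selects harmony or polarization by identity, respectively. Otherwise noise selects two factions of mixed identity, and a negative $\mu$ or $\nu$ has no effect on the outcome. Because their ties diverge in finite time, they asked whether these transitions survive in more realistic dynamics.

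The bounded equations have no known closed-form solution. Like discrete balance dynamics [7], they also have stable unbalanced states. Work on them includes simulations, stability analyses and reductions to group-level variables [3,8,9], and a model with a saturating force is studied in Ref. [10]. We know of no earlier theorem on their outcome in the mixed regime, where the initial spectrum has no positive outlier.

We show that, for low fixed tie density, the answer to the question is negative (Sec. III). A hostile network first relaxes to zero mean tie. The relaxed ties are skewed, and saturation converts the skewness into a drift of the mean (Sec. IV). When the drift is positive it triggers collective growth at a time of order $N^{-2/3}$, well before the noise acts (Sec. V). We follow this growth until every tie has its final sign (Sec. VI), and then evaluate the transition boundaries for the block model (Sec. VII). Section VIII discusses the cases that remain open. The random matrix estimates are in the appendices.

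## II. Generating and evolving signed networks

### A. Stochastic block model

There are $N=2n$ nodes in groups A and B of size $n$, labeled $u_i=1$ and $u_i=-1$. A pair of distinct nodes has type $\alpha\in\{in,out\}$ according to whether they share a group. The ties $A_{ij}=A_{ji}$ are independent and equal $1,-1,0$ with probabilities $dp^+_\alpha$, $d(1-p_\alpha^+)$, $1-d$. This is the model of Ref. [5] with equal densities and no self-ties. Its mean tie and contrast are

$$\mu=d(p^+_{in}+p^+_{out}-1),\qquad \nu=d(p^+_{in}-p^+_{out}).\tag{1}$$

### B. Bounded dynamics

We measure ties in units of the bound and consider

$$\frac{dY_{ij}}{dt}=G(Y_{ij})\sum_kY_{ik}Y_{kj}\quad(i\ne j),\qquad Y_{ii}=0.\tag{2}$$

After time is rescaled by $R$, the *KGG model* is the case $G(y)=1-y^2$, $\mathbf Y(0)=\mathbf A/R$, with $R>1$.

More generally, let $G$ be smooth and even on $[-1,1]$, positive inside and zero at $\pm1$. Define $f$ by $f'=G(f)$ and $f(0)=0$, so that $f=\tanh$ for the KGG model. All derivatives of $f$ are bounded. With $Y_{ij}=f(\Theta_{ij})$, Eq. (2) becomes

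$$\dot\Theta_{ij}=(\mathbf Y^2)_{ij}.\tag{3}$$

The outcome is *harmonious* if every $Y_{ij}\to1$, and *assortative* if every $Y_{ij}\to u_iu_j$, for $i\ne j$. By Eq. (3), it is enough that all ties have these signs at one time. The *switching* $Y_{ij}\mapsto u_iu_jY_{ij}$ preserves Eq. (2) and exchanges the two outcomes. It also exchanges $\mu$ and $\nu$.

### C. Recentered ties and their drift

Our general result allows independent initial values $\Theta_{ij}(0)$ with two finitely supported laws, one for each type. Averages under these laws are written $\langle\cdot\rangle_\alpha$. Products of pairs $x=(x_{in},x_{out})$ are taken componentwise, and we also use

$$x*y=(x_{in}y_{in}+x_{out}y_{out},\ x_{in}y_{out}+x_{out}y_{in}).$$

Let $s_\alpha$ be the unique zero of the increasing function $\varphi_\alpha(s)=\langle f(\theta+s)\rangle_\alpha$. The *recentered tie* $z=f(\theta+s_\alpha)$ has mean zero. Put

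$$\psi_\alpha(S)=\varphi_\alpha(s_\alpha+S_\alpha),\qquad v_\alpha=\langle z^2\rangle_\alpha,\qquad b_\alpha=\psi_\alpha'(0)=\langle G(z)\rangle_\alpha,\tag{4}$$

and define the *drift*

$$F_\alpha=\langle zG(z)\rangle_\alpha\,(b*v)_\alpha+\tfrac12\langle G(z)G'(z)\rangle_\alpha\,(v*v)_\alpha .\tag{5}$$

The first term arises because a tie alters its neighbors, which act back on it, as in the Onsager reaction of spin glass theory [11]. The second is the mean response of a saturating tie to a random force. For the KGG model,

$$F_\alpha=-\kappa_\alpha\,[(1-2v)*v]_\alpha,\qquad \kappa_\alpha=\langle z^3\rangle_\alpha .\tag{6}$$

On the time scale $1/n$ the drift is negligible, and the common shift of each type of tie follows the planar system

$$\dot S=n\,\psi(S)*\psi(S),\qquad S(0)=-(s_{in},s_{out}).\tag{7}$$

Here $S_{in}$ is nondecreasing and $S_{out}$ keeps its sign. We say that the orbit *escapes* if $S_{in}$ becomes positive. It is *neutral* if $S\to0$ with $S_{out}/S_{in}\to0$.

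## III. Outcome regimes

All outcomes below hold with probability tending to one as $N\to\infty$, and the final signs are reached by a time $O(N^{-2/3})$. Let $j_{1/3}$ be the first positive zero of the Bessel function $J_{1/3}$, and put $\omega=(3j_{1/3}/2)^{2/3}\approx2.666$.

**Theorem 1 (polarization threshold).** *In the KGG model fix $R>1$, $0<d\le1/3$ and $0<p^+_{out}<1/2$. Let $p_{in}^+$ vary so that $N^{1/3}\nu\to\xi\in\mathbb R$. Let $v$ and $\kappa$ be the second and third moments of the recentered outgroup tie, and let $h$ be the difference between its largest and smallest values. Then*

$$\xi_*=\frac1{\omega h}\left[\frac{16\,|\kappa|\,v(1-2v)}{(1-v)^2}\right]^{1/3}\tag{8}$$

*is positive. The outcome is harmonious if $\xi<\xi_*$ and assortative if $\xi>\xi_*$.*

For these networks the detectability transition, which lies at $\xi=0$, leaves no trace in the outcome.

**Theorem 2 (phase diagram).** *In the KGG model fix $R>1$, $0<d\le1/4$ and $p^+_{in},p^+_{out}\in[0,1]$ with $p^+_{out}\ne1/2$. The outcome is given by the last column below.*

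| Outgroup ties | Condition | Unbounded model [5] | Bounded model |
|---|---|---|---|
| hostile, $p^+_{out}<1/2$ | $\nu>0$ | assortative | assortative |
| hostile, $p^+_{out}<1/2$ | $\nu\le0$ | mixed | **harmonious** |
| friendly, $p^+_{out}>1/2$ | $\mu>0$ | harmonious | harmonious |
| friendly, $p^+_{out}>1/2$ | $\mu\le0$ | mixed | **assortative** |

Both theorems follow from a criterion that also applies to unequal densities, weighted ties and other envelopes.

**Theorem 3.** *Let $G$ and the initial laws be as in Secs. II B and II C.*

*(a) Suppose the laws are fixed, the orbit (7) escapes and $s_{out}\neq0$. The outcome is harmonious if $s_{out}<0$ and assortative if $s_{out}>0$.*

*(b) Suppose the laws are fixed, the orbit is neutral, $F_{in}>0$, $F_{out}\ne0$ and $b_{in}<\frac32b_{out}$. The outcome is harmonious if $F_{out}>0$ and assortative if $F_{out}<0$.*

*(c) Suppose both laws have the support of one fixed law, with probabilities within $O(n^{-1/3})$ of its probabilities. Let $s,b,F$ be the values obtained by using that law for both types. Assume $s>0$, $F>0$ and $n^{1/3}(s_{out}-s_{in})\to\chi$. The outcome is harmonious if $\chi<\chi_*$ and assortative if $\chi>\chi_*$, where*

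$$\chi_*=\frac{(4bF)^{1/3}}{\omega b^2}.\tag{9}$$

## IV. Calculation of the drift

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $|\cdot|_\infty$ for the largest entry in absolute value, and $\|\cdot\|_{\rm rms}$ for the root mean square entry. The entrywise product is $\circ$, and $x\prec y$ means $x\le n^{o(1)}y$. Constants $C$ do not depend on $n$. A pair $x$ also denotes the matrix with off-diagonal entries $x_\alpha$. Matrices defined by their off-diagonal entries have zero diagonal. The *row means* of a matrix at node $i$ are the pair of averages of row $i$ over its own group and over the other group.

Let $\Theta^*_{ij}=\Theta_{ij}(0)+s_\alpha$. Off the diagonal, define $\mathbf Z=f(\Theta^*)$, $\mathbf B=f'(\Theta^*)$ and

$$\mathbf H=\mathbf Z^2,\quad \mathbf K=\mathbf Z(\mathbf B\circ\mathbf H)+(\mathbf B\circ\mathbf H)\mathbf Z,\quad \mathbf P=\tfrac12\mathbf B\circ\mathbf K+\tfrac12f''(\Theta^*)\circ\mathbf H\circ\mathbf H.\tag{10}$$

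The solution started at $\mathbf Z$ has Taylor expansion $\mathbf Z+t\,\mathbf B\circ\mathbf H+t^2\mathbf P+\cdots$. The following lemma, proved in App. A, identifies the drift in the last term.

**Lemma 1.** *With probability tending to one, the following hold.*

*(i) For every function $g$ of a tie and its type that has mean zero under each law, the operator norm of $g(\Theta(0))$ and its row sums over each group are $\prec n^{1/2}\max|g|$ in absolute value.*

*(ii) $|\mathbf H|_\infty\prec n^{1/2}$, $|\mathbf K|_\infty\prec n$, $\|\mathbf B\circ\mathbf H\|\prec n$ and $\|\mathbf P-nF\|\prec n^{3/2}$.*

The rest of the proof of Theorem 3 is deterministic. We fix a sequence of initial networks satisfying Lemma 1 and Lemma 4 of App. A. It suffices to prove the outcome along a subsequence of any given subsequence.

### A. Decomposition

Let $\mathbf M$ be the block-constant matrix, diagonal included, formed from the block averages $m_{AA},m_{BB},m_{AB}$ of $\mathbf Y$. Put $\mathbf W=\mathbf Y-\mathbf M$. Integrating the three parts of $\mathbf Y^2=\mathbf M^2+(\mathbf{WM}+\mathbf{MW})+\mathbf W^2$ gives, off the diagonal,

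$$\Theta=\Theta^*+S+\mathbf V,\qquad \mathbf V=\mathbf D+\mathbf Q+\mathbf U.\tag{11}$$

Here $S(0)=-(s_{in},s_{out})$, and $\mathbf D,\mathbf Q,\mathbf U$ start at zero.

The term $\mathbf M^2$ drives $S+\mathbf D$, where $\mathbf D$ equals $u_iD/2$ on ingroup pairs and zero elsewhere:

$$\dot S_{in}=\tfrac n2(m_{AA}^2+m_{BB}^2)+nm_{AB}^2,\quad \dot S_{out}=nm_{AB}(m_{AA}+m_{BB}),\quad \dot D=n(m_{AA}^2-m_{BB}^2).\tag{12}$$

The cross terms give $Q_{ij}=q_{i,\alpha}+q_{j,\alpha}$. If $r_i$ denotes the row means of $\mathbf W$, then for $i$ in group A

$$\dot q_i=n\begin{pmatrix}m_{AA}&m_{AB}\\ m_{AB}&m_{BB}\end{pmatrix}r_i,\tag{13}$$

and likewise with A and B exchanged. The $r_i$, and hence the $q_i$, sum to zero over each group. Finally, $\dot{\mathbf U}=\mathbf W^2$. We put $\mathbf V^0=t\mathbf H+t^2\mathbf K/2$ and $\tilde{\mathbf U}=\mathbf U-\mathbf V^0$.

### B. Error scale

Fix $\gamma\in(1,3/2)$, with $\gamma>b_{in}/b_{out}$ in case (b), and let $\eta=(3-2\gamma)/18$. We work up to time $t_{\max}=\tau_{\max}n^{-2/3}$. We take $\tau_{\max}=1$ in case (a) and $\tau_{\max}=3(2b_{in}F_{in})^{-1/3}$ otherwise, using limiting values in case (c). For a path $S$ define

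$$\zeta=\psi(S)+nt^2F,\qquad w=|S|+n^{-1/3},\qquad \ell(t)=\min\Big\{n^{1/3},\,1+\sup_{t'\le t}nt'|S(t')|\Big\}.$$

Our error scale is the nondecreasing function

$$e=n^{-1/2+\eta}\ell^{\gamma}\ \le\ n^{-1/3-2\eta}\ell\ \le\ n^{-2\eta}.\tag{14}$$

Let $T\le t_{\max}$ be the largest time up to which

$$\|q\|_{\rm rms}+|D|\le e,\qquad \|\tilde{\mathbf U}\|_{\rm rms}\le n^{-\eta/2}e,\qquad |\mathbf V|_\infty\le n^{-\eta}.\tag{15}$$

### C. Second order treatment

Let $t\le T$, and put $\mathbf Z^S=f(\Theta^*+S)-\psi(S)$ and $\mathbf B^S=f'(\Theta^*+S)$. Lemma 1 gives $|\mathbf V^0|_\infty\prec tn^{1/2}\prec n^{-1/6}$. Entry by entry, Taylor's theorem yields

$$\begin{aligned}
f(\Theta^*+S+\mathbf V)-f(\Theta^*+S+\mathbf V^0)&=(\mathbf B^S+O(n^{-\eta}))\circ(\mathbf D+\mathbf Q+\tilde{\mathbf U}),\\
f(\Theta^*+S+\mathbf V^0)-f(\Theta^*+S)&=f(\Theta^*+\mathbf V^0)-f(\Theta^*)+O(\min\{|S|,1\}|\mathbf V^0|_\infty),\\
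f(\Theta^*+\mathbf V^0)-f(\Theta^*)&=t\,\mathbf B\circ\mathbf H+t^2\mathbf P+O(n^{-1/2+o(1)}).
\end{aligned}$$

The last two errors are $\prec n^{-1/2}\ell\le n^{-\eta}e$. Adding the three lines,

$$\mathbf Y=\zeta+\mathbf W_1+\mathbf B^S\circ(\mathbf D+\mathbf Q)+\mathbf E,\qquad \|\mathbf E\|_{\rm rms}\prec n^{-\eta/2}e,\tag{16}$$

where $\mathbf W_1=\mathbf Z^S+t\,\mathbf B\circ\mathbf H+t^2(\mathbf P-nF)$. By Lemma 1, $\|\mathbf W_1\|\prec n^{1/2}$, so its row means have rms $\prec n^{-1/2}$.

Next apply Lemma 1(i) to $\mathbf B^S-\psi'(S)$. For any array $q$ and the matrix $\mathbf Q$ built from it, the row means of $\mathbf B^S\circ\mathbf Q$ equal

$$\psi'(S)q_i+(\text{a pair depending only on the group of }i)+(\text{an error of rms}\prec n^{-1/2}\|q\|_{\rm rms}).\tag{17}$$

The middle term vanishes when $q$ sums to zero over each group. Taking row means in Eq. (16), and then averaging over groups, we obtain

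$$m_{AA},m_{BB}\simeq\zeta_{in}\pm\tfrac12\psi'_{in}(S)D,\qquad m_{AB}\simeq\zeta_{out},\qquad r_i\simeq\psi'(S)q_i,\tag{18}$$

with errors $O(n^{-\eta/3}e)$, in rms for $r$. Equation (12) therefore reduces to

$$\dot S=n\,\zeta*\zeta+O\big(ne(|\zeta|+e)\big).\tag{19}$$

The diagonal of $\mathbf W$ has Frobenius norm at most $\sqrt N\le ne$. Thus Eqs. (16) and (18) also give

$$\|\mathbf W-\mathbf W_1\|_F\le Cne,\qquad \|\mathbf W\|\le Cne.\tag{20}$$

## V. Dynamics of the group averages

If $T<t_{\max}$, we extend $S$ beyond $T$ by solving $\dot S=n\zeta*\zeta$. Then Eq. (19) holds on $[0,t_{\max}]$. Let $\epsilon=1$ when Theorem 3 predicts harmony, and $\epsilon=-1$ otherwise.

**Lemma 2.** *Fix $L_0>0$. Along a subsequence there are times $t_2<t_{\max}$ at which $S_{in}\ge L_0$ and $\epsilon S_{out}\ge L_0$. On $[0,t_2]$,*

$$e\le Cn^{-2\eta}w,\qquad \int_0^{t_2}nw\,dt\le C\log n.\tag{21}$$

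*Moreover, for $t'\le t\le t_2$, solutions of the planar and scalar linear equations*

$$\dot x=n\,\zeta*(\psi'(S)x),\qquad \dot x=2n\zeta_{in}\psi'_{in}(S)x\tag{22}$$

*satisfy $|x(t)|\le C[\ell(t)/\ell(t')]^\gamma|x(t')|$.*

For bounded $nt$, the path $S$ converges to the orbit (7). In case (a), once $S_{in}>0$, both $S_{in}$ and $|S_{out}|$ grow at least linearly along that orbit. Hence $t_2=O(1/n)$ and $\ell=O(1)$, and the lemma follows.

Cases (b) and (c) have three stages. We analyze the first two while $\ell\le n^\eta$, so that $e\le n^{-1/3-\eta}$. The resulting bounds give $\ell=O(1)$, so this restriction is never reached.

### A. Relaxation

In case (b), fix a small $\delta$ and then a large $L$. By neutrality, at a suitable constant value of $nt$ we have $-\delta<S_{in}<0$ and $|S_{out}|<\delta|S_{in}|$. While $|S_{out}|\le\delta|S_{in}|$ and $S_{in}\le-Ln^{-1/3}$, Eq. (19) reads

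$$\dot S_{in}=nb_{in}^2S_{in}^2(1+O(\delta)),$$

$$\dot S_{out}=-2nb_{in}b_{out}|S_{in}|\,\big[(1+O(\delta))S_{out}+O(nt^2+e)\big].$$

For large $L$ we have $nt^2+e\le\delta^2|S_{in}|$. Since $2b_{out}>\frac43b_{in}$, the inequality $|S_{out}|\le\delta|S_{in}|$ is preserved. Integrating, we find a constant $\tau_0>0$ such that, for $t\le\tau_0n^{-2/3}$,

$$-S_{in}\asymp(1+nt)^{-1},\qquad |S_{out}|\le C|S_{in}|^{1+\delta}+C(nt^2+e).\tag{23}$$

In case (c), put $S_\pm=S_{in}\pm S_{out}$ and $\zeta_\pm=\zeta_{in}\pm\zeta_{out}$. Then $\dot S_\pm=n\zeta_\pm^2$ up to the error in Eq. (19). While $|S_-|\le(|\chi|+1)n^{-1/3}$ and $S_+\le-Ln^{-1/3}$, we have $-\zeta_+\asymp-S_+$ and $\zeta_-=O(n^{-1/3})$. Hence, for small $\tau_0$ and $t\le\tau_0n^{-2/3}$, these conditions persist and

$$-S_+\asymp(1+nt)^{-1},\qquad n^{1/3}S_-=\chi+O(n^{2/3}t)+o(1).\tag{24}$$

In both cases, $\zeta_{in}+|\zeta_{out}|\le Cn^{-1/3}$ in this stage, after an initial time $O(1/n)$.

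### B. Drift

Put $\tau=n^{2/3}t$ and $\hat S=n^{1/3}S$. On bounded sets, Eq. (19) converges uniformly to $d\hat S/d\tau=m*m$, where $m=b\hat S+\tau^2F$. Equivalently,

$$\frac{dm}{d\tau}=b\,(m*m)+2\tau F.\tag{25}$$

Choose a subsequence along which $\hat S(\tau_0)$ converges. By continuous dependence and Eqs. (23) and (24), $\hat S$ converges locally uniformly on $(0,\min\{\tau_*,\tau_{\max}\})$ to a solution with maximal existence time $\tau_*$. We claim that $\tau_*<\tau_{\max}$ and that, as $\tau\uparrow\tau_*$,

$$m_{in}\to\infty,\qquad \epsilon\,m_{out}/m_{in}\to\varrho_*:=(2b_{out}/b_{in}-1)^{1/2}.\tag{26}$$

*Case (b).* By Eq. (23), $m_{in}<0$ and $m_{out}=O(\tau^2)$ near zero. The equation for $m_{out}$ is linear, so

$$m_{out}(\tau)=F_{out}\int_0^\tau2\tau'\exp\Big(2b_{out}\int_{\tau'}^\tau m_{in}\Big)d\tau'.$$

Thus $m_{out}$ has the sign of $F_{out}$, whatever the sign of the initial outgroup mean.

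The positive function $\Phi=\exp(-b_{in}\int m_{in})$ satisfies $\Phi''\le-2b_{in}F_{in}\tau\Phi$. The solution of $\Phi''=-k\tau\Phi$ that vanishes at zero is proportional to $\sqrt\tau J_{1/3}(\frac23\sqrt k\,\tau^{3/2})$, and its next zero is $\omega k^{-1/3}$. Sturm comparison gives $\tau_*\le\omega(2b_{in}F_{in})^{-1/3}<\tau_{\max}$. The increasing function $m_{in}$ must diverge at $\tau_*$, since otherwise $m_{out}$ would also stay bounded.

Near $\tau_*$ the quantity $|m_{out}|$ increases, so $\varrho=|m_{out}|/m_{in}$ obeys

$$(\log\varrho)'=m_{in}(2b_{out}-b_{in}-b_{in}\varrho^2)+O(1).$$

Hence $\varrho$ is bounded. Then $(\log m_{in})'\le Cm_{in}$, which forces $\int^{\tau_*}m_{in}=\infty$. It follows that $\varrho\to\varrho_*$.

*Case (c).* The combinations $m_\pm=m_{in}\pm m_{out}$ decouple:

$$m_+'=bm_+^2+4F\tau,\quad m_+(0^+)=-\infty;\qquad m_-'=bm_-^2,\quad m_-(0^+)=b\chi .$$

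The first is the Riccati equation familiar from slow passage through a fold [12]. Its solution is $-\Phi'/(b\Phi)$, where $\Phi''=-4bF\tau\Phi$ and $\Phi(0)=0$. It diverges at $\omega(4bF)^{-1/3}$. The second diverges only if $\chi>0$, at $1/(b^2\chi)$. Therefore $m_+$ diverges first if $\chi<\chi_*$, and $m_-$ diverges first if $\chi>\chi_*$. This proves Eq. (26), with $\varrho_*=1$.

By switching, we may now assume $\epsilon=1$. Choose a new small $\delta$ and then a large $L$. By Eq. (26) there is a constant $\tau_1<\tau_*$ such that, at $t_1=\tau_1n^{-2/3}$, we have $S_{in}\ge Ln^{-1/3}$ and the ratio $\tilde\varrho=b_{out}S_{out}/(b_{in}S_{in})$ is within $\delta/2$ of $\varrho_*$.

On $[0,t_1]$ we have $|S|\le C/(1+nt)$. So $\ell=O(1)$ and the bounds (21) hold there. For the first equation in (22), let $\mathcal E=\sum_\alpha\psi'_\alpha(S)x_\alpha^2\asymp|x|^2$. The map $x\mapsto\zeta*x$ is symmetric, with largest eigenvalue $\zeta_{in}+|\zeta_{out}|$. Hence

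$$\dot{\mathcal E}\le C\big[n\max\{\zeta_{in}+|\zeta_{out}|,0\}+|\dot S|\big]\mathcal E.$$

The bracket has bounded integral over $[0,t_1]$. It also bounds the growth rate in the scalar equation, up to a constant. Both solutions therefore grow by at most a constant factor.

### C. Growth

After $t_1$, while $S_{in}\le1/L$ and $|\tilde\varrho-\varrho_*|\le\delta$, we have $\zeta_\alpha=b_\alpha S_\alpha(1+O(1/L))$. In this range $S_{in}$ increases, $\ell\asymp n^{1/3}S_{in}$ and $e\le Cn^{-2\eta}S_{in}$. Equation (19) gives

$$\frac{d\log\tilde\varrho}{dt}=n\zeta_{in}\big[2b_{out}-b_{in}-b_{in}\tilde\varrho^2+O(1/L)\big],\qquad \frac{d\log S_{in}}{dt}=n\zeta_{in}[2b_{out}+O(\delta)].$$

The first relation keeps $\tilde\varrho$ within $\delta$ of $\varrho_*$. By the second, $S_{in}$ reaches $1/L$ in a time $O(n^{-2/3}/L)$, and $\int nw\,dt=O(\log n)$.

The first equation in (22) now has matrix $n\zeta_{in}(\mathsf A+O(\delta))$, where

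$$\mathsf A=\begin{pmatrix}b_{in}&\varrho_*b_{out}\\ \varrho_*b_{in}&b_{out}\end{pmatrix}.$$

This positive matrix is symmetric for the inner product with weights $b_\alpha$. It has the positive eigenvector $(1/b_{in},\varrho_*/b_{out})$ with eigenvalue $2b_{out}$, which is therefore its largest. Solutions of the two equations (22) thus grow at most like the powers $1+O(\delta)$ and $b_{in}/b_{out}+O(\delta)$ of $S_{in}$. Both powers are below $\gamma$ for small $\delta$.

Once $S_{in}=1/L$, both components of $S$ increase at a rate of order $n$. They exceed $L_0$ after a further time $O(1/n)$, which changes the preceding bounds only by constants. For large $L$ this happens before $t_{\max}$. Lemma 2 is proved. ∎

## VI. From group averages to individual ties

We now improve each inequality in (15) on $[0,\min\{T,t_2\}]$.

Let $\mathbf W_0=\mathbf Z+t\,\mathbf B\circ\mathbf H$. Off the diagonal, $\mathbf W_0^2=\dot{\mathbf V}^0+t^2(\mathbf B\circ\mathbf H)^2$. Lemma 1 gives

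$$\|\mathbf W_0\|\prec n^{1/2},\qquad \|t^2(\mathbf B\circ\mathbf H)^2\|_F\prec n^{7/6}\le n^{3/2}w,\qquad \|\mathbf W_1-\mathbf W_0\|_F\prec nw .$$

We compare $\mathbf W^2$ with $\mathbf W_1^2$, and $\mathbf W_1^2$ with $\mathbf W_0^2$, using $\|\mathbf{XX}'\|_F\le\|\mathbf X\|\|\mathbf X'\|_F$. With Eqs. (20) and (21), this gives

$$\|d\tilde{\mathbf U}/dt\|_{\rm rms}\prec n^{1/2}(w+e)+ne^2\prec nw\cdot n^{-\eta}e.$$

Since $e$ is nondecreasing, integration yields $\|\tilde{\mathbf U}\|_{\rm rms}\prec n^{-\eta}e$.

Next, $|\zeta|\le Cw$. By Eqs. (12), (13), (18) and (21), the $q_i$ and $D$ solve the two equations (22) with forcing terms of rms size $O(nw\cdot n^{-\eta/3}e)$. The growth factor in Lemma 2 equals $Ce(t)/e(t')$. Variation of constants gives

$$\|q\|_{\rm rms}+|D|\le Cn^{-\eta/3}e\log n.$$

The last inequality is improved by the following lemma, proved in App. B.

**Lemma 3.** *On $[0,\min\{T,t_2\}]$ we have $|\mathbf V|_\infty\prec n^{-2\eta}$.*

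For large $n$, all inequalities in (15) are therefore strict on this interval. By continuity, $T\ge t_2$. Take $L_0>|\Theta^*|_\infty+1$. By Eq. (11), at time $t_2$ every ingroup tie is positive and every outgroup tie has sign $\epsilon$. This proves Theorem 3. ∎

## VII. Transition boundaries

### A. Sign of the drift

Consider one type of tie in the KGG model, with affinity $p<1/2$ and $d\le1/3$. Its shift $s$ is positive. Put $a=1/R$ and $c=\tanh s$. The recentered tie takes the values

$$x=\frac{a+c}{1+ac},\qquad c,\qquad -y=-\frac{a-c}{1-ac},$$

with probabilities $dp$, $1-d$, $d(1-p)$. Here

$$0<x-y=\frac{2c(1-a^2)}{1-a^2c^2}<2c.\tag{27}$$

The zero-mean condition gives $y>0$ and

$$0\le dp(x+y)=dy-(1-d)c\le\tfrac12(1-d)(y-2c).$$

Also $x(x-y)\le2c(y+2c)$ by Eq. (27). Using the zero mean once more,

$$\kappa=dp\,x(x^2-y^2)-(1-d)c(y^2-c^2)\le-3(1-d)c^3<0.\tag{28}$$

Furthermore,

$$c<\frac d{1-d},\qquad v<d+(1-d)c^2<\frac d{1-d}\le\frac12.\tag{29}$$

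By Eq. (6), both drifts are positive whenever both affinities are below $1/2$.

### B. Nearly equal affinities

Under the assumptions of Theorem 1, Theorem 3(c) applies with $b=1-v$ and $F=2|\kappa|v(1-2v)$. At the zero of $\varphi$ we have $\partial\varphi/\partial s=b$ and $\partial\varphi/\partial p=dh$, where $h=x+y$. Hence $s_{out}-s_{in}=h\nu/b+O(\nu^2)$, and $\chi=2^{-1/3}h\xi/b$. Substituting in Eq. (9) gives Eq. (8). This proves Theorem 1. ∎

### C. General affinities

To prove Theorem 2, we may assume $p_{out}^+<1/2$ by switching. Then $s_{out}>0$. If $\nu=0$, Theorem 3(c) applies with $\chi=0$.

If $\nu>0$, then $s_{in}<s_{out}$. Along Eq. (7), the difference $S_{in}-S_{out}$ starts positive and never decreases, so the orbit cannot tend to zero. An orbit that does not escape is monotone and bounded in each coordinate, and so tends to the only equilibrium, zero. The orbit therefore escapes, and Theorem 3(a) applies.

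Finally let $\nu<0$. Both drifts are positive, and Eq. (29) with $d\le1/4$ gives $b_{out}>2/3$, while $b_{in}<1$. To apply Theorem 3(b), it remains to show that the orbit is neutral.

Put $\lambda=s_{in}/s_{out}>1$. By Eq. (29), $s_{in}<\operatorname{artanh}(1/3)<0.35$, and the same estimate gives $2/3<\varphi'_\alpha\le1$ on $[0,s_\alpha]$. Regard $x,y$ and $h=x+y$ as functions of a variable shift. Then $\varphi_{out}-\varphi_{in}=|\nu|h$ and $h'=-(x-y)h$. Equation (27) gives $|h'|\le\frac23h\le0.9\,h(s_{out})$ on $[0,s_{out}]$. Also $|\nu|h(s_{out})=-\varphi_{in}(s_{out})\le s_{in}-s_{out}$, and $|\tanh''|<0.8$. Together these give, for $0\le\vartheta\le1$,

$$|\varphi'_{in}(\vartheta s_{in})-\varphi'_{out}(\vartheta s_{out})|\le1.7(s_{in}-s_{out})\le0.9\,(1-1/\lambda)\,\varphi'_{out}(\vartheta s_{out}).$$

On the segment $S=(1-\vartheta)S(0)$, with $\vartheta<1$, we have $\psi_\alpha=-s_\alpha\int_\vartheta^1\varphi'_\alpha(\vartheta's_\alpha)\,d\vartheta'$. So $\beta=\psi_{in}/\psi_{out}$ satisfies $|\beta-\lambda|\le0.9(\lambda-1)$. In particular $\beta>1$, and

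$$\frac{\dot S_{in}}{\dot S_{out}}=\frac{\beta+1/\beta}2\le\lambda-0.05(\lambda-1).\tag{30}$$

The orbit therefore stays in the region $S_{in}\le\lambda S_{out}<0$ and tends to zero.

Letting $\vartheta\to1$ in Eq. (30) gives $b_{in}^2+b_{out}^2\lambda^{-2}<2b_{in}b_{out}$. The ratio $\rho=S_{out}/S_{in}\le1/\lambda$ obeys

$$\frac{d\log\rho}{dt}=n|S_{in}|\big[b_{in}^2+b_{out}^2\rho^2-2b_{in}b_{out}+o(1)\big].$$

The bracket is eventually below a negative constant. Since $\dot S_{in}\le CnS_{in}^2$, we have $\int n|S_{in}|\,dt=\infty$. Hence $\rho\to0$, the orbit is neutral, and Theorem 2 is proved. ∎

## VIII. Discussion

In the unbounded model, a negative signal eigenvalue decays and is forgotten. With saturation, the hostility that produced it survives in the skewness of the recentered ties. The resulting drift moves the mean tie by order $Nt^2$. Collective growth takes over when $Nt$ times the mean is of order one. This gives the time $N^{-2/3}$ and the critical contrast $N^{-1/3}$. Under the assumptions of Theorem 1, identity differences can therefore be plainly detectable and still be erased.

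The limits $R\to\infty$ and $N\to\infty$ behave differently. For large $R$, Eq. (8) gives $\xi_*\asymp R^{-2/3}$, so the new threshold exceeds the detectability threshold only when $N$ is at least of order $R^4$. This suggests that small simulations with a generous bound will follow the spectral picture. Our results are asymptotic, and we have not studied this crossover.

Several cases remain open. The drift vanishes for ties distributed symmetrically about zero, which is the original setting of Ref. [2]. On the line $p^+_{out}=1/2$, switching symmetry makes harmony and polarization equally likely, and we do not determine their probability. The drift can also be negative. For a single law and large $R$, $\kappa\approx R^{-3}\mu(1-3d+2\mu^2)$, so mild hostility gives a negative drift once $d>1/3$. We expect such networks to stay undecided until times of order $N^{-1/2}$, which our expansion does not reach.

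## Appendix A: Pattern sums

A *pattern* is a finite simple graph with two ordered roots and $v$ other, *inner*, vertices. Each vertex carries a group, and each edge carries a bounded function of the initial tie value. Its sum $\Gamma_{ij}$ is the product of the edge functions, summed over all injective, group-respecting maps of the vertices to nodes that send the roots to $(i,j)$. These are versions of the graph matrices of Ref. [13]. The moment argument below follows that work, and the orthogonality used in Lemma 4 also appears in Ref. [14].

All bounds are proved with a factor $n^\varepsilon$ for each fixed $\varepsilon>0$. A diagonal choice then gives events of probability tending to one on which they hold with $n^{o(1)}$.

Suppose the edge functions are centered and no inner vertex is isolated. Then

$$|\Gamma|_\infty\prec n^{v/2},\qquad\text{and}\qquad\|\Gamma\|\prec n^{(v+1)/2}\ \text{ if a path joins the roots}.\tag{A1}$$

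For the first bound, expand $\mathbb E\Gamma_{ij}^{2k}$. In a nonzero term each edge is covered at least twice, so each inner node is used at least twice. The moment is $O(n^{kv})$. Markov's inequality with large $k$ and a union bound finish the proof.

For the second, assign the nodes uniformly at random to $v+2$ classes, one for each vertex, and restrict each vertex to its class. Then $\Gamma$ is a constant multiple of the average restricted sum. By convexity it suffices to bound $\mathbb E\operatorname{tr}(\Gamma\Gamma^T)^k$ for a restricted sum.

Let the path have length $l$. Its $2k$ images form a closed walk of $2kl$ steps. An edge of this walk can be covered again only by the same pattern edge. In a nonzero term the walk thus has at most $kl$ distinct edges and $kl+1$ nodes. Each of the other $v-l+1$ vertices takes at most $k$ values. The trace moment is $O(n^{k(v+1)+1})$, which proves (A1).

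**Proof of Lemma 1.** For a basis of the finite-dimensional space of centered functions, part (i) follows from (A1) with $v=0$ and from Hoeffding's inequality. It extends to all $g$ by linearity.

For part (ii), split every noncentered factor into its mean and a centered part. The bounds on $\mathbf H$ and $\mathbf B\circ\mathbf H$ are then (A1) with $v=1$. Next, with $k,l$ distinct and different from $i,j$,

$$K_{ij}=\sum_{k,l}B_{ik}Z_{il}Z_{lk}Z_{kj}+Z_{ij}\sum_kB_{ik}Z_{kj}^2+(i\leftrightarrow j),$$

$$H_{ij}^2=\sum_{k,l}Z_{ik}Z_{kj}Z_{il}Z_{lj}+\sum_kZ_{ik}^2Z_{kj}^2 .$$

In the double sums, both inner vertices lie on centered paths between the roots. Even after multiplication by a function of the tie $ij$, these sums have entries $\prec n$ and norm $\prec n^{3/2}$.

By Hoeffding's inequality, the single sums equal $n(b*v)_\alpha$ and $n(v*v)_\alpha$, with $v$ again the variance pair of Eq. (4), up to errors $\prec n^{1/2}$. These errors have Frobenius norm $\prec n^{3/2}$. Up to a matrix of norm $\prec n^{3/2}$, therefore,

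$$P_{ij}=n\big[(b*v)_\alpha Z_{ij}B_{ij}+\tfrac12(v*v)_\alpha f''(\Theta^*_{ij})\big].$$

The bracket is a function of one tie, with mean $F_\alpha$. Part (i) completes the proof. ∎

Let $\mathcal V_k$ be the span of all pattern sums with at most $k$ inner vertices. It is a random space of matrices, closed under transposition. Split a product of two sums according to which vertices share a node. This shows that $\mathcal V_k\circ\mathcal V_l\subset\mathcal V_{k+l}$, and that the off-diagonal part of a matrix product lies in $\mathcal V_{k+l+1}$.

**Lemma 4.** *For fixed $k$, with probability tending to one, $|\mathbf X|_\infty\prec\|\mathbf X\|_{\rm rms}$ simultaneously for all $\mathbf X\in\mathcal V_k$.*

**Proof.** Choose an orthonormal basis of centered functions for each law. These functions are bounded uniformly in $n$. Call a pattern *reduced* if its edge functions come from these bases and each of its components contains a root.

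Reduced patterns span $\mathcal V_k$. To see this, expand the edge functions and delete the edges with constant functions. If some components have no root, the sum equals a scalar times the sum for the rooted part, minus sums with fewer inner vertices. Induction on the number of inner vertices finishes the argument.

Take one reduced pattern from each of the finitely many isomorphism classes, and normalize a sum with $v$ inner vertices by $n^{-v/2}$. By (A1), these matrices have entries $\prec1$. It suffices to show that their Gram matrix, for the inner product $N^{-2}\sum_{ij}X_{ij}X'_{ij}$, is bounded below. By orthonormality its expectation is diagonal, with entries at least $1/4-o(1)$. We show that each entry has variance $O(1/n)$.

Overlapping pairs $(i,j)$ and $(i',j')$ contribute $O(1/n)$, by the moment bound. For disjoint pairs, expand $\operatorname{Cov}(\Gamma_{ij}\Gamma'_{ij},\Gamma_{i'j'}\Gamma'_{i'j'})$ over four maps. A term vanishes unless every edge is covered at least twice. A nonzero term therefore uses at most $v+v'$ nodes besides $i,j,i',j'$. Terms using fewer contribute $O(1/n)$ after normalization.

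If a term uses exactly $v+v'$ such nodes, each is used exactly twice, and no inner vertex is sent to $i,j,i'$ or $j'$. So $i$ and $j$ are used only by the first two maps. If a node is used only by those maps, every edge at it is covered by both, and its neighbors are also used only by those maps. Since every component contains a root, the first two images are disjoint from the last two. The covariance term is then zero. Chebyshev's inequality completes the proof. ∎

## Appendix B: Entrywise control

We prove Lemma 3 by showing that $\mathbf V$ lies extremely close to $\mathcal V_k$ for a large fixed $k$. Throughout, $t\le\min\{T,t_2\}$.

Let $\mathcal U_k$ consist of the arrays $q$ for which both matrices $(q_{i,\alpha})_{i\ne j}$, with $\alpha$ fixed, lie in $\mathcal V_k$. The product rules show that $\mathcal U_k$ is preserved by $2\times2$ matrices depending on the group of $i$. They also show that the matrix $\mathbf Q$ built from $q\in\mathcal U_k$ lies in $\mathcal V_k$, and that row means of matrices in $\mathcal V_k$ lie in $\mathcal U_{k+1}$.

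For $k\ge2$, let $\mathbf U^{(k)}$ and $q^{(k)}$ be the orthogonal projections of $\mathbf U$ and $q$ onto $\mathcal V_k$ and $\mathcal U_k$. Let $a_k(t)$ and $\rho_k(t)$ be the corresponding rms distances. Since $\mathbf V^0\in\mathcal V_2$, both are at most $e$ by (15). The matrix $\mathbf V^{(k)}=\mathbf D+\mathbf Q^{(k)}+\mathbf U^{(k)}$ lies in $\mathcal V_k$ and has rms $\prec n^{-1/6}+e$. Lemma 4 gives

$$|\mathbf V^{(k)}|_\infty\prec n^{-2\eta}.\tag{B1}$$

Fix a large integer $J$. Let $\mathbf Y^{(k)}\in\mathcal V_{Jk}$ be the entrywise Taylor polynomial of degree $J$ of $f(\Theta^*+S+\cdot)$, evaluated at $\mathbf V^{(k)}$. By (15) and (B1),

$$\mathbf Y-\mathbf Y^{(k)}=(\mathbf B^S+O(n^{-\eta}))\circ(\mathbf V-\mathbf V^{(k)})+O(n^{-\eta J}).\tag{B2}$$

Put $k'=2Jk+1$. The off-diagonal part of $(\mathbf Y^{(k)}-\mathbf M)^2$ lies in $\mathcal V_{k'}$. By Eqs. (20) and (B2), both $\mathbf W$ and $\mathbf Y^{(k)}-\mathbf M$ have operator norm at most $Cne$. Since $\dot{\mathbf U}=\mathbf W^2$ off the diagonal,

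$$a_{k'}(t)\le C\int_0^tne\,(a_k+\rho_k+n^{-\eta J})\,dt'.\tag{B3}$$

The row means of $\mathbf Y^{(k)}-\mathbf M$ lie in $\mathcal U_{k'}$. Apply Eq. (17) to $q-q^{(k)}$ in Eq. (B2), and note that $q^{(k')}-q^{(k)}\in\mathcal U_{k'}$. Modulo $\mathcal U_{k'}$, the array $r$ then equals $\psi'(S)(q-q^{(k')})$, up to an error of rms $O(a_k+n^{-\eta}\rho_k+n^{-\eta J})$. The block averages are $O(w)$, so Eq. (13) gives

$$\rho_{k'}(t)\le\int_0^tnw\,\big[C_1\rho_{k'}+C(a_k+n^{-\eta}\rho_k+n^{-\eta J})\big]\,dt',\tag{B4}$$

where $C_1$ does not depend on $k$ or $J$.

Let $\bar a_k$ and $\bar\rho_k$ be the suprema over time of $a_k$ and $\rho_k$ multiplied by the weight $\exp(-2C_1\int_0^tnw)$. By Eq. (21) this weight is at least $n^{-C_2}$, with $C_2$ independent of $k$ and $J$. Using $e\le Cn^{-2\eta}w$ in (B3), and absorbing the first term of (B4), we obtain

$$\bar a_{k'}\le Cn^{-2\eta}(\bar a_k+\bar\rho_k+n^{-\eta J}),\qquad \bar\rho_{k'}\le C(\bar a_k+n^{-\eta}\bar\rho_k+n^{-\eta J}).$$

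Thus $x_k=\bar a_k+n^{-\eta}\bar\rho_k$ satisfies $x_{k'}\le Cn^{-\eta}(x_k+n^{-\eta J})$.

Choose $J$ with $\eta J\ge C_2+3$, and iterate $J$ times from $k=2$. This gives a fixed $k$ with $a_k,\rho_k\le n^{-2}$ for large $n$. Then $|\mathbf V-\mathbf V^{(k)}|_\infty\le N\|\mathbf V-\mathbf V^{(k)}\|_{\rm rms}=O(1/n)$, and (B1) proves Lemma 3. ∎
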